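# The optimal exponential base for locating sharp minima of nonconvex Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on Euclidean $n$-space is assumed to be Lipschitz with constant $K$ and to have a sharp minimum with constant $\mu<K$. Convexity is not assumed. For fixed $\kappa=K/\mu$ and $n\to\infty$, the number of function values needed to reduce the distance to the minimizer from $R$ to $\varepsilon<R/(2\kappa)$ is shown to be $\left(\frac{\kappa+1/\kappa}{2}\right)^{n+O(n^{4/5})}\ln(R/\varepsilon)$. A deterministic method attains this bound, and neither randomization nor derivatives can improve it. Only oracle calls are counted. The complexity is polynomial in $n$ exactly when $\kappa-1=O(\sqrt{\ln n/n})$. The upper bound rests on a geometric theorem: every nonatomic probability measure is separated by a spherical shell at least as well, in exponential order, as the uniform measure on a sphere. As an application, we find the exponential base of the best competitive ratio for target search with distances known up to a given factor.

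*Keywords:* Sharp minimum; Lipschitz function; Oracle complexity; Simultaneous perturbation; Ring separator

## 1. Introduction

At a sharp minimum, nonsmoothness can make optimization faster (Poliak, 1987). Bartkutė and Sakalauskas (2007) established such an effect for simultaneous perturbation stochastic approximation (SPSA; Spall, 1992). They treated Lipschitz functions without convexity. Under further assumptions, including semismoothness, they bounded the mean squared distance to the minimizer of the smoothed function by $O(k^{-\gamma})$, $1<\gamma<2$. They left open which smoothing operator is best and how efficiency depends on the dimension. Behind both questions lies a more basic one: how many function values does the best possible method need to locate a sharp minimum?

For convex Lipschitz functions, the complexity is polynomial and is now known up to logarithms (Shamir, 2017; Kerger, 2026; Zhang et al., 2026). Polynomial bounds also hold for star-convex functions (Lee and Valiant, 2016). Without such structure, covering methods converge linearly to a sharp minimum (Piyavskii, 1972; Munos, 2011). Their bounds involve packing numbers of the form $(c\kappa)^n$, where $\kappa$ is the ratio of the Lipschitz and sharpness constants. The cost of certified Lipschitz optimization is known up to factors depending on $n$ (Bachoc et al., 2021; Zhao, 2026).

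The closest work known to us is that of Cabello and Giannopoulos (2024). They search for a target whose distance is reported up to a factor $\kappa$, with path length as the cost. Their upper bound has the form $(c\kappa)^{n+1}$. Their lower bound, for $\kappa$ above an absolute constant, has the form $(c'\kappa)^{n-1}$ with $c'<c$.

We determine the base of the exponential in both problems, for every $\kappa>1$. It equals

$$\beta(\kappa)=\frac12\Big(\kappa+\frac1\kappa\Big).$$

Since $\beta(\kappa)-1$ is quadratic in $\kappa-1$, the minimization problem remains polynomial in a range where covering is superpolynomial. The lower bound applies to all randomized methods, and hence to SPSA with any smoothing operator and any gains.

The main new ingredient is a separation theorem for measures, with the optimal exponent. Shell separators are used in proximity search (Indyk and Motwani, 1998; Har-Peled and Mendel, 2006). Conformal centring is due to Hersch (1970) and was applied to separators by Miller et al. (1997). Our method uses the separation theorem in the manner of the halving algorithm of exact learning (Hegedűs, 1995). The lower bound combines nesting of scales (Nemirovski and Yudin, 1983) with the device of hiding a direction by concentration of measure (Singer and Vondrák, 2015; Risteski and Li, 2016).

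Section 2 fixes the model and Section 3 states the separation theorem. Section 4 describes the method, and Section 5 gives the matching lower bound. Section 6 treats target search. All proofs are collected in Appendix A.

## 2. General assumptions and definitions

The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is a closed ball. A point $x^0$ and numbers $R>0$, $K>\mu>0$ are given. The class $F$ consists of the functions $f:\Re^n\to\Re$ with a minimizer $x^*$ and an unknown minimal value $f^*$ such that

(A) $\|x^*-x^0\|\le R$,

(B) $f(x)-f^*\ge\mu\|x-x^*\|$ for all $x$,

(C) $f$ is Lipschitz with constant $K$.

For this class we put $\kappa=K/\mu$.

For a fixed $\alpha>0$, the class $G_\alpha$ is defined by (A) and

$$\mu\|x-x^*\|^\alpha\le f(x)-f^*\le K\|x-x^*\|^\alpha,\qquad x\in\Re^n. \tag{1}$$

For this class we put $\kappa=(K/\mu)^{1/\alpha}$. Note that $F\subset G_1$.

A method chooses points of $\Re^n$ adaptively, possibly at random, and receives the values of $f$ there. Let $N(\varepsilon)$ be the least number of calls with which some method finds, for every function of the class, a point within $\varepsilon$ of $x^*$ with probability at least $2/3$.

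An oracle is *local* if it gives the same reply at $x$ for any two functions that agree near $x$. It may return the value, the Clarke subdifferential and all derivatives that exist.

**Remark 1.** Computation between oracle calls is not counted. We do not claim that the method of Section 4 is efficient in arithmetic operations.

Throughout, $\beta=\beta(\kappa)$ and

$$I=n\ln\beta,\qquad \Delta=I^{4/5}+I\,n^{-1/5}+\ln n .$$

We shall use the elementary relations

$$\beta-1=\frac{(\kappa-1)^2}{2\kappa},\qquad \beta\le\kappa\le2\beta,\qquad \beta(\kappa e^{s})\le e^{s}\beta(\kappa)\quad(s\ge0), \tag{2}$$

$$\beta(\kappa)=(1-t^2)^{-1/2}\quad\text{when}\quad \kappa^2=\frac{1+t}{1-t}. \tag{3}$$

If $u$ is uniform on the unit sphere $S^{n-1}$, $n\ge2$, and $e$ is a unit vector, then

$$\Pr\{|\langle u,e\rangle|\ge t\}\le(1-t^2)^{(n-1)/2},\qquad 0\le t<1. \tag{4}$$

Indeed, substitute $1-s^2=(1-t^2)(1-w^2)$ in $\int_t^1(1-s^2)^{(n-3)/2}\,ds$. Then $s\ge w$, so $ds\le(1-t^2)\,dw$.

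**Example 1.** Let $f(x)=\mu\|x\|$. Using the Lipschitz constant alone, a value at $x$ excludes the minimizer from at most the ball $B(x,\|x\|/\kappa)$. By (4), this ball covers at most a fraction $\kappa^{-(n-1)}$ of any sphere about the origin. A method that localizes the minimizer by such exclusions therefore needs at least $\kappa^{n-1}$ values. For $\kappa=1.1$, the optimal base is $\beta<1.005$.

## 3. Separation of measures by spherical shells

If $f^*$ is known, one value of $f$ confines $x^*$ to a shell whose radii have ratio $\kappa$. We want a query point at which every such shell misses a substantial part of the remaining candidates.

**Theorem 1.** *There are absolute constants $n_0$ and $c_1$ with the following property. Let $n\ge n_0$, $\kappa>1$, and let $\nu$ be a nonatomic Borel probability measure on $\Re^n$. Then there exist $x\in\Re^n$ and $r>0$ such that*

$$\nu\{z:\|z-x\|\le r\}\ge p(\kappa),\qquad \nu\{z:\|z-x\|\ge\kappa r\}\ge p(\kappa), \tag{5}$$

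*where $p(\kappa)=\exp(-I-c_1\Delta)$.*

For fixed $\kappa$ we have $p(\kappa)=\beta^{-n-O(n^{4/5})}$. The next example shows that the base cannot be improved.

**Example 2.** Let $\nu$ be uniform on $S^{n-1}$, and take $t$ from (3). For $x\ne0$, the distances from $x$ to any two points of the band $|\langle z,x\rangle|<t\|x\|$ have ratio less than $\kappa$. So one of the sets in (5) misses this band, and by (4) its measure is at most $\beta^{-(n-1)}$. For $x=0$, one of the sets has measure zero.

To prove Theorem 1, we move the measure to $S^n$ and look for two heavy caps that are far apart in a Möbius invariant sense. Averaging is not enough. A random cap has the required mass on average, but the opposite cap need not be heavy at the same time.

We therefore push the caps apart in small steps. If the mass in one cap clusters in some lateral direction, that cap can be moved alone. Otherwise, one random lateral direction serves both caps, with almost the same loss of mass as for the uniform measure.

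## 4. Convergence of the method

Put $\kappa'=\kappa e^{1/n}$ and $T=\lceil n\ln(40\kappa n)/p(\kappa')\rceil$. Stage $k=0,1,\ldots$ starts from $x^k$ and uses

$$R_k=2^{-k}R,\qquad \theta_k=\mu(R_k/2)^\alpha,\qquad w_k=\theta_k\big(1-e^{-\alpha/(10n)}\big).$$

It makes one run for each trial minimal value

$$a=f(x^k)-iw_k,\qquad i=0,1,\ldots,\lceil KR_k^\alpha/w_k\rceil .$$

A run begins with $D=B(x^k,2R_k)$ and repeats the following steps at most $T$ times.

1. If $D$ has zero volume, end the run. Otherwise choose $x$ by Theorem 1, applied to the uniform measure on $D$ and the ratio $\kappa'$.
2. Evaluate $f(x)$. If $f(x)-a\le\theta_k$, end the run.
3. Put $d=((f(x)-a)/\mu)^{1/\alpha}$ and replace $D$ by its intersection with the shell

$$\Big\{z:\ \Big(1-\frac1{5n}\Big)\frac d\kappa\le\|z-x\|\le\Big(1+\frac1{5n}\Big)d\Big\}. \tag{6}$$

The next iterate $x^{k+1}$ is a point with the lowest value found during the stage.

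**Theorem 2.** *Let $n\ge n_0$, $\kappa>1$ and $f\in G_\alpha$. Then, for all $k\ge1$,*

$$f(x^k)-f^*\le\mu R_k^\alpha,\qquad \|x^k-x^*\|\le2^{-k}R .$$

*Each stage uses at most $\exp(I+c_\alpha\Delta)$ function values, where $c_\alpha$ depends only on $\alpha$.*

**Remark 2.** The constants $\mu$, $K$ and $R$ need not be known. Run copies of the method with the parameters $e^{i/n}$, $e^{j/n}$, $2^l$, for all integers $i<j$ and $l$. Give each copy a share of the calls proportional to $[(1+i^2)(1+j^2)(1+l^2)]^{-1}$, and keep the best point found. One copy has valid parameters, a radius below $2R$, and an exponent $I$ that is larger by at most $2/\alpha$. For fixed $\alpha$, the bound grows by a factor polynomial in $n$, $|\ln\mu|$, $|\ln K|$ and $|\ln R|$.

## 5. Study of the rate of convergence

Theorem 2 gives linear convergence. Neither this order of convergence nor the base $\beta$ can be improved uniformly over the class.

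**Theorem 3.** *Let $n\ge2$, $\beta^{n-1}\ge11$ and $0<\varepsilon<R/(2\kappa)$. For each of the classes $F$ and $G_\alpha$,*

$$N(\varepsilon)\ge\frac{\beta^{\,n-1}\ln(R/\varepsilon)}{90\ln(4\kappa n)} .$$

*The same bound holds with any local oracle. For $F$, it holds already on semialgebraic functions that have $f^*=0$ and equal $K\|x-x^*\|$ near $x^*$.*

Semialgebraic Lipschitz functions are semismooth (Bolte et al., 2009). Thus semismoothness does not reduce the worst-case cost, even together with an exactly conical shape near the minimizer.

Theorems 2 and 3 combine into the main result.

**Corollary 1.** *Fix $\kappa>1$ and $\alpha>0$. For each of the classes $F$ and $G_\alpha$, as $n\to\infty$,*

$$N(\varepsilon)=\Big(\frac{\kappa+1/\kappa}{2}\Big)^{n+O(n^{4/5})}\ln\frac R\varepsilon$$

*uniformly in $0<\varepsilon<R/(2\kappa)$. The formula is unchanged if methods must be deterministic, or if a local oracle supplements the function values.*

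The estimates are uniform in $\kappa$, so they also locate the boundary of tractability.

**Corollary 2.** *Let $\kappa=\kappa_n>1$, and consider $F$, or $G_\alpha$ with fixed $\alpha$. The following statements are equivalent.*

*(i) There is a constant $A$ such that $N(\varepsilon)\le n^A\ln(R/\varepsilon)$ for all large $n$ and all $0<\varepsilon<R/(2\kappa_n)$.*

*(ii) $\kappa_n-1=O(\sqrt{\ln n/n})$.*

At $\kappa=1+\sqrt{\ln n/n}$, the exclusion methods of Example 1 need $\exp((1-o(1))\sqrt{n\ln n})$ values. A stage of the present method needs polynomially many.

**Example 3.** Suppose $f-f^*$ lies between two quadratics, as in (1) with $\alpha=2$, and put $Q=K/\mu$. The optimal base is then $(Q+1)/(2\sqrt Q)$.

## 6. Target search by approximate distances

In the model of Cabello and Giannopoulos (2024), a searcher starts at $x^0$ and follows a rectifiable path, which may have infinitely many segments. At every visited point the searcher sees a number $f(x)$ with

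$$\|x-x^*\|\le f(x)\le\kappa\|x-x^*\| .$$

The competitive ratio of a strategy is the worst-case ratio of the length travelled to reach $x^*$ to the distance $\|x^0-x^*\|$.

**Theorem 4.** *Let $\kappa>1$ be fixed and known to the searcher. As $n\to\infty$, the best competitive ratio of a deterministic strategy is $\beta(\kappa)^{\,n+O(n^{4/5})}$.*

In particular, the ratio is exponential in $n$ for every fixed $\kappa>1$.

## 7. Conclusions and future research

For a fixed ratio $\kappa$, a sharp minimum of a Lipschitz function can be located at the cost of $((\kappa+1/\kappa)/2)^{n+o(n)}$ function values per halving of the error, and this base is optimal. No choice of perturbation density makes SPSA polynomial on this class beyond $\kappa-1=O(\sqrt{\ln n/n})$.

Two questions remain open. The first is whether the factor $e^{c_1\Delta}$ in Theorem 1 can be replaced by a polynomial in $n$. We have not optimized the constants, and our $n_0$ is large. The second is whether the optimal base can be attained with polynomially many arithmetic operations per function value.

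## Appendix A

On a unit sphere, write $C(u,t)=\{z:\langle u,z\rangle\ge t\}$, where $\|u\|=1$. For $|t|<1$ this set is called a cap of height $t$.

**Lemma 1.** *There is an absolute constant $h_0>16$ with the following property. Let $h\ge h_0$ and $0<\delta\le1/2$. Let $\lambda$ be a probability measure on $S^{d-1}$ with $\lambda(C(v,\delta))<e^{-h}$ for all $v$. Put*

$$a=\frac{\sqrt{2(1-\delta)h}-4}{\sqrt d+4}.$$

*Then $\lambda(C(v,a))\ge e^{-h}$ for a set of directions $v$ of uniform measure greater than $1/2$.*

**Proof.** Let $M=\lfloor e^h/200\rfloor$ and draw $2M$ independent points from $\lambda$. The expected number of pairs with inner product at least $\delta$ is at most $2M^2e^{-h}\le M/100$. So, with probability at least $0.99$, there are at most $M$ such pairs. After deleting a point from each of them, we retain points $\omega_1,\ldots,\omega_M$ whose pairwise inner products are below $\delta$.

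Let $\xi$ be an independent standard Gaussian vector in $\Re^d$. By the inequality of Slepian (1962), the maximum of centred jointly Gaussian variables of unit variance decreases stochastically when their correlations increase. Hence $\max_i\langle\xi,\omega_i\rangle$ stochastically dominates

$$\sqrt{1-\delta}\,\max_{1\le i\le M}g_i+\sqrt\delta\,g_0,$$

where the $g_i$ are independent standard Gaussians.

Since $M\Pr\{g_1\ge\sqrt{2h}-1\}\to\infty$ as $h\to\infty$, we can choose $h_0$ so that $\max_i g_i\ge\sqrt{2h}-1$ with probability at least $0.99$. Each of the events $g_0\ge-3$ and $\|\xi\|\le\sqrt d+4$ also has probability at least $0.99$. Thus, for $v=\xi/\|\xi\|$, the probability that no sample point lies in $C(v,a)$ is at most $0.04$.

Conditionally on any $v$ with $\lambda(C(v,a))<e^{-h}$, that probability is at least $1-2Me^{-h}\ge0.99$. These directions therefore have measure at most $0.04/0.99$. □

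We need three classical facts about Möbius transformations of $S^n\subset\Re^{n+1}$. For (M1) and (M2) see Beardon (1983, Chapter 3). For (M3) see Hersch (1970) and Douady and Earle (1986).

**(M1)** Möbius transformations map caps to caps and preserve the inversive distance

$$J\big(C(u,t),C(u',t')\big)=\frac{tt'-\langle u,u'\rangle}{\sqrt{(1-t^2)(1-t'^2)}} .$$

If $t+t'\ge0$, the two caps are disjoint exactly when $J>1$. Any two disjoint caps can be mapped to a pair $C(e,t)$, $C(-e,t)$ with $0<t<1$.

**(M2)** Let $\Phi:\Re^n\cup\{\infty\}\to S^n$ be inverse stereographic projection followed by a Möbius transformation. By invariance of cross-ratios, for each $x\in\Re^n$ there is $c_x>0$ such that

$$\|z-x\|=c_x\frac{\|\Phi(z)-\Phi(x)\|}{\|\Phi(z)-\Phi(\infty)\|},\qquad z\in\Re^n .$$

**(M3)** Every nonatomic probability measure on $S^n$ has a Möbius image with mean zero.

We call the height $t$ of the symmetric pair in (M1) the *parameter* of the two disjoint caps. It satisfies $J=(1+t^2)/(1-t^2)$. The *gap* of the pair is

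$$\Lambda=\tfrac12\ln\tfrac{1+J}{2}=-\tfrac12\ln(1-t^2).$$

**Lemma 2.** *There is an absolute constant $\eta_0\in(0,1/20]$ with the following property. Let $0<\eta\le\eta_0$, $n\ge500\eta^{-4}$ and $\ell>0$. For every nonatomic probability measure on $S^n$ there are two disjoint caps with gap at least $\ell$ and parameter $t\ge\sqrt{10/n}$, each of mass at least*

$$\exp\big(-(1+20\eta)n\ell-21\eta^{-4}\big).$$

**Proof.** The assertion is Möbius invariant, so we may transform the measure at any time. Take $\eta_0$ small enough that $h=\eta^{-2}\ge h_0$.

*The initial pair.* We first find two disjoint caps, each of mass at least $e^{-h_1}$ with $h_1=20\eta^{-4}$, whose parameter satisfies

$$nt^2\ge10\eta^{-4}. \tag{1A}$$

By (M3), assume that the measure has mean zero.

Suppose some cap $C(u,1/2)$ has mass at least $e^{-h_1}$. Markov's inequality for $1+\langle u,z\rangle$ shows that $C(-u,-1/4)$ has mass at least $1/5$. These two caps have $J=7/\sqrt{45}$. Hence $t^2>1/50$, and (1A) holds.

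Otherwise, apply Lemma 1 with $d=n+1$, $\delta=1/2$ and $h_1$ in place of $h$. Its conclusion holds for some pair of opposite directions. The corresponding caps have parameter $t=(\sqrt{h_1}-4)/(\sqrt{n+1}+4)\in(0,1)$. If $\eta_0$ is small, then $nt^2\ge h_1/2$, which is (1A).

*One step.* Take a pair satisfying (1A). We show that its gap can be increased by at least $(1-10\eta)h/n$, while each mass is multiplied by at least $e^{-h}$.

Move the pair to $C(\pm e,t)$ and put $s=\sqrt{1-t^2}$. Write the points of the two caps as

$$z=\pm(e\cos\varphi+\omega\sin\varphi),\qquad 0\le\varphi\le\arccos t,$$

where $\omega$ is a unit vector orthogonal to $e$. Let $\lambda_\pm$ be the law of $\omega$ under the measure conditioned on $C(\pm e,t)$. The poles have mass zero, so these are well-defined measures on $S^{n-1}$.

Let $v\perp e$ be a unit vector, let $a,\gamma>0$, and suppose that $b=t+\gamma sa\le1$. The function $\cos\varphi+\gamma a\sin\varphi$ is concave on $[0,\arccos t]$, with endpoint values $1$ and $b$. Therefore

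$$z\in C(\pm e,t),\quad \langle v,\omega\rangle\ge a\quad\Longrightarrow\quad \pm\langle e+\gamma v,z\rangle\ge b. \tag{2A}$$

*Case 1: one of the measures $\lambda_\pm$ gives mass at least $e^{-h}$ to a cap $C(v,\eta)$.* By symmetry, let it be $\lambda_+$. Take $a=\eta$ and $\gamma=ts\eta$. Then $b=t+ts^2\eta^2\le1$.

Replace $C(e,t)$ by the cap $\{z:\langle e+\gamma v,z\rangle\ge b\}$, and keep $C(-e,t)$. By (2A), the new cap has the required mass. Since $1+\gamma^2-b^2\le s^2(1-t^2\eta^2)$, the new inversive distance is

$$J'=\frac{1+bt}{s\sqrt{1+\gamma^2-b^2}}\ge\frac{1+t^2}{s^2}\Big(1+\frac{t^2\eta^2}{2}\Big).$$

So the caps are disjoint, and $1+J'\ge 2s^{-2}(1+t^2\eta^2/4)$. By (1A), the gap increases by at least

$$\tfrac12\ln(1+t^2\eta^2/4)\ge t^2\eta^2/10\ge h/n .$$

*Case 2: there is no such cap.* Apply Lemma 1 to both $\lambda_+$ and $\lambda_-$, with $d=n$ and $\delta=\eta$. The two sets of good directions intersect. So one direction $v$ has $\lambda_\pm(C(v,a))\ge e^{-h}$ for both signs. Since $4/\sqrt n\le\eta$, the height $a$ satisfies

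$$(1-5\eta)\sqrt{2h/n}\le a\le\sqrt{2h/n}.$$

Take $\gamma=sa/t$. By (1A), $a^2\le t/2$, and hence $b=t+s^2a^2/t\le1$. By (2A), the opposite caps $\{z:\pm\langle e+\gamma v,z\rangle\ge b\}$ have the required masses. Their common height is

$$t'=\frac b{\sqrt{1+\gamma^2}}=\sqrt{t^2+s^2a^2},\qquad\text{so that}\qquad 1-t'^2=(1-t^2)(1-a^2).$$

The gap increases by at least $a^2/2\ge(1-10\eta)h/n$.

*Iteration.* The parameter increases with the gap, so (1A) persists. After at most $1+n\ell/((1-10\eta)h)$ steps, the gap is at least $\ell$. The negative logarithm of each mass is then at most

$$h_1+h+\frac{n\ell}{1-10\eta}\le21\eta^{-4}+(1+20\eta)n\ell .\qquad\square$$

**Proof of Theorem 1.** Put

$$\eta=\min\{\eta_0,\ \min(I,n)^{-1/5}\},\qquad \ell=\ln\beta(\kappa e^{1/n}).$$

Then $n\ell\le I+1$ by (2). Also $\eta^{-4}\le\max(\eta_0^{-4},n^{4/5})$, so $n\ge500\eta^{-4}$ if $n_0$ is large.

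By Lemma 2 and (M1), there is a map $\Phi$ as in (M2) such that the image of $\nu$ gives each of the caps $C(\pm e,t)$ mass at least

$$p_0=\exp\big(-(1+20\eta)(I+1)-21\eta^{-4}\big).$$

Here $t^2\ge10/n$ and, by (3),

$$\frac{1+t}{1-t}\ge\kappa^2e^{2/n}. \tag{3A}$$

It remains to pass from these caps to a concentric shell.

Let $\nu_\pm$ be the image measure conditioned on the two caps, and let $m_\pm$ be its means. They lie in the open unit ball, and $\pm\langle e,m_\pm\rangle\ge t$. Put $W=\Phi(\infty)$ and $H(Z)=1-\langle Z,W\rangle$. Replacing $e$ by $-e$ if necessary, assume that $H(m_+)\ge H(m_-)$.

Let $X$ be the point where the ray from $m_-$ through $m_+$ meets the sphere, and put $V(Z)=1-\langle Z,X\rangle$. The function $V$ is affine and vanishes at $X$. Consequently,

$$\frac{V(m_-)}{V(m_+)}=\frac{\langle e,X-m_-\rangle}{\langle e,X-m_+\rangle}\ge1+\frac{2t}{1-t}=\frac{1+t}{1-t}.$$

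With $q_\pm=V(m_\pm)/H(m_\pm)>0$, we obtain

$$q_-/q_+\ge\frac{1+t}{1-t}. \tag{4A}$$

In particular $X\ne W$, so $x=\Phi^{-1}(X)$ is a point of $\Re^n$. By (M2),

$$\|z-x\|^2=c_x^2\,\frac{V(\Phi(z))}{H(\Phi(z))}.$$

If $\|Y\|=1$ and $\|m\|\le1$, then $1-\langle m,Y\rangle\ge\|m-Y\|^2/2$. We have $\|m_--X\|\ge\|m_--m_+\|\ge2t$, and one of the points $m_\pm$ is at distance at least $t$ from $W$. Hence

$$V(m_-)\ge2t^2,\qquad H(m_+)\ge t^2/2 .$$

The variable $(1+1/n)q_+H-V$ is at most $4q_+$. Its mean under $\nu_+$ is $q_+H(m_+)/n$. So it is nonnegative with $\nu_+$-probability at least $t^2/(8n)\ge n^{-2}$.

The variable $V-(1+1/n)^{-1}q_-H$ is at most $2$. Its mean under $\nu_-$ is $V(m_-)/(n+1)$. So it is nonnegative with $\nu_-$-probability at least $t^2/(n+1)\ge n^{-2}$.

Put $r^2=c_x^2(1+1/n)q_+$. The first event implies $\|z-x\|\le r$. By (3A) and (4A), the second implies $\|z-x\|\ge\kappa r$. Both sets in (5) therefore have measure at least $p_0n^{-2}$.

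Finally, $\eta I\le I^{4/5}+In^{-1/5}$ and $\eta^{-4}\le\eta_0^{-4}+I^{4/5}$. Thus $p_0n^{-2}\ge\exp(-I-c_1\Delta)$ for an absolute constant $c_1$. □

**Proof of Theorem 2.** Assume that $\|x^k-x^*\|\le R_k$, as is the case for $k=0$. By (1), $f(x^k)-KR_k^\alpha\le f^*\le f(x^k)$. So one trial value satisfies $a\le f^*\le a+w_k$. Consider its run, and put $\delta=R_k/(20\kappa n)$.

Whenever step 3 is reached, $f(x)-a>\theta_k$. Hence $d>R_k/2$ and

$$e^{-\alpha/(10n)}(f(x)-a)\le f(x)-f^*\le f(x)-a .$$

By (1), this gives $e^{-1/(10n)}d/\kappa\le\|x-x^*\|\le d$. Since $\delta<d/(10\kappa n)$, the shell (6) contains $B(x^*,\delta)$. Thus $D\supset B(x^*,\delta)$ throughout the run, and the run does not end in step 1.

The radii of (6) have ratio $\kappa(5n+1)/(5n-1)<\kappa'$. So the shell misses one of the two sets supplied by Theorem 1. Each execution of step 3 therefore multiplies the volume of $D$ by at most $1-p(\kappa')$.

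After $T$ executions, the volume would be less than $(40\kappa n)^{-n}$ times its initial value. That is less than the volume of $B(x^*,\delta)$, which is impossible. Hence the run ends in step 2, at a point with $f(x)-f^*\le\theta_k$. It follows that $f(x^{k+1})-f^*\le\mu R_{k+1}^\alpha$, and (1) gives $\|x^{k+1}-x^*\|\le R_{k+1}$.

A stage has $O_\alpha(\kappa^\alpha n)$ runs, each with at most $T$ evaluations. By (2), $\ln\kappa\le I/n+\ln2$ and $n\ln\beta(\kappa')\le I+1$. This gives the stated bound. □

**Proof of Theorem 3.** It suffices to treat $F$ with $K=1$ and $x^0=0$, using functions with $f^*=0$. The other cases follow by translation and by passing to $Kf$ or $Kf^\alpha$.

*Parameters.* Put $\kappa_1=\kappa e^{-1/n}$. This exceeds $1$, because $\kappa^{n-1}\ge11$. Define $t$ by $\kappa_1^2=(1+t)/(1-t)$. By (2) and (3),

$$q=(1-t^2)^{(n-1)/2}\le e\,\beta^{-(n-1)}<1/4 .$$

Let $\lambda=1/(4\kappa n)$ and $r_j=\lambda^jR/2$ for $j\ge0$. Let $m\ge1$ be the number of indices with $r_j>\kappa\varepsilon$. Since $r_m\le\kappa\varepsilon$, we have $R/\varepsilon\le2\kappa\lambda^{-m}\le\lambda^{-2m}$. Therefore

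$$m\ge\frac{\ln(R/\varepsilon)}{2\ln(4\kappa n)}. \tag{5A}$$

*The function.* Draw $u_0,\ldots,u_{m-1}$ independently and uniformly from $S^{n-1}$. Put $z_0=0$, $z_{j+1}=z_j+r_ju_j$ and $x^*=z_m$. Then $\|x^*\|\le R$. For $j<m$, write $\rho=\|x-z_j\|$ and define

$$g_j^\pm(x)=\sqrt{\rho^2\pm2tr_j\rho+r_j^2},\qquad L_j=\frac{g_j^++2r_{j+1}}\kappa,\qquad U_j=g_j^--2r_{j+1}.$$

The functions $g_j^\pm$ are 1-Lipschitz. They satisfy $|g_j^\pm-\rho|\le r_j$ and $r_j\le g_j^+\le\kappa_1g_j^-$. Hence

$$\kappa(U_j-L_j)\ge(e^{1/n}-1)g_j^+-4\kappa\lambda r_j\ge0 .$$

Put $L_m=\|x-x^*\|/\kappa$ and $U_m=\|x-x^*\|$, and define

$$f_0=U_0,\qquad f_j=\min\{U_j,\max\{L_j,f_{j-1}\}\},\qquad f=f_m .$$

Each $f_j$ is 1-Lipschitz and semialgebraic, and $L_j\le f_j\le U_j$. Thus $f\in F$ and $f^*=0$. Since $f_{m-1}>0$, we have $f=U_m$ near $x^*$.

*What a query reveals.* Say that $x$ *misses* level $j<m$ if

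$$|\langle u_j,x-z_j\rangle|\le t\|x-z_j\| .$$

In that case $g_j^-(x)\le\|x-z_{j+1}\|\le g_j^+(x)$. For $j<i\le m$, both $U_i(x)$ and $\kappa L_i(x)$ differ from $\|x-z_{j+1}\|$ by at most

$$\sum_{l>j}r_l+2r_{j+2}<2r_{j+1}.$$

Hence $L_i<L_j\le U_j<U_i$ at $x$, and by continuity near $x$. A miss at level $j$ therefore implies

$$f_i=f_j\ \text{near }x\ \text{ for all }i\ge j,\qquad \|x-x^*\|\ge f(x)\ge r_j/\kappa>\varepsilon. \tag{6A}$$

*Counting calls.* Consider a method making at most $N$ calls, and fix its random seed. Keep a level counter, initially zero. Test each query, and finally the output, against the current level. If the point misses, go on to the next point. Otherwise increase the counter and test the same point again. Testing stops when the counter reaches $m$.

Put $k=\lfloor1/(4q)\rfloor\ge1/(8q)$. Let $Y_j=1$ if level $j$ is passed within its first $k$ tests, and $Y_j=0$ otherwise.

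Condition on $u_0,\ldots,u_{j-1}$. By (6A), until level $j$ is passed, all replies coincide with those for $f_j$. This function does not depend on $u_j,\ldots,u_{m-1}$. So the points tested at level $j$, up to and including the one that passes it, form an initial part of a fixed sequence. By (4) and the union bound,

$$\Pr\{Y_j=1\}\le kq\le1/4 .$$

If the output is within $\varepsilon$ of $x^*$, then by (6A) all levels are passed. Each level with $Y_j=0$ then accounts for at least $k$ misses. Each query causes at most one miss, and the output causes none.

Suppose that $N\le mk/2$. Then success implies $\sum_jY_j\ge m/2$. By Markov's inequality, this has probability at most $1/2$. Averaging over the seed, we find a function on which the method succeeds with probability at most $1/2$. Consequently

$$N(\varepsilon)>\frac{mk}2\ge\frac{m\,\beta^{n-1}}{16e}.$$

The result follows from (5A), since $32e<90$. □

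**Proof of the corollaries.** Theorem 2 gives

$$N(\varepsilon)\le\exp(I+c_\alpha\Delta)\,\lceil\log_2(R/\varepsilon)\rceil .$$

For fixed $\kappa$ we have $\Delta=O(n^{4/5})$, and $\beta^{n-1}\ge11$ for large $n$. Together with Theorem 3, this proves Corollary 1.

Under (ii) of Corollary 2, relation (2) gives $I=O(\ln n)$, and (i) follows. Conversely, assume (i). By Theorem 3, for every large $n$ either $\beta^{n-1}<11$ or

$$\beta^{n-1}\le90n^A\ln(4\kappa n)\le720\,n^{A+1}\beta .$$

In both cases $\ln\beta=O(\ln n/n)$, and (2) gives (ii). □

**Proof of Theorem 4.** For the upper bound, apply the method of Section 4 with $\alpha=\mu=1$, $K=\kappa$ and $R=f(x^0)\le\kappa\|x^0-x^*\|$. Visit its query points along straight segments.

In stage $k$, both sets supplied by Theorem 1 meet $D\subset B(x^k,2R_k)$. Hence $(\kappa'-1)r\le4R_k$, and every query satisfies

$$\|x-x^k\|\le\Big(2+\frac4{\kappa-1}\Big)R_k .$$

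The stage therefore has length at most $\beta^{n+O(n^{4/5})}R_k$. Summing over $k$ gives a path of the required length that ends at $x^*$.

For the lower bound, take the construction of Theorem 3 with $m=1$, and report $\kappa f$ to the searcher. Here $\|x^*-x^0\|=r_0$. If $x$ misses level $0$, then

$$U_1(x)-U_0(x)\ge2r_1,\qquad \kappa\big(L_0(x)-L_1(x)\big)\ge2r_1 .$$

Both left-hand sides are 2-Lipschitz. So $f=U_0>0$ on the whole ball $B(x,r_1)$.

Follow the strategy with the replies $\kappa U_0$, and mark its positions at the path lengths $0,r_1,\ldots,(k-1)r_1$, where $k=\lfloor1/(4q)\rfloor$. For any set of at most $k$ marks, (4) shows that all of them miss for some choice of $u_0$. The replies thus remain consistent with an admissible function up to length $kr_1$, and its target has not been reached by then. The competitive ratio is at least

$$\frac{kr_1}{r_0}\ge\frac{\beta^{n-1}}{32e\,\kappa n}.\qquad\square$$
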